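# HOW MANY OBSERVATIONS MUST A POSITIVE DELTA SEQUENCE READ? MINIMAX RATES FOR SMOOTH POSITIVE DENSITIES ON THE TORUS

Claude

*Autonomous unpublished manuscript*

A density estimator based on a positive delta sequence is a mixture whose components depend on one observation each. We let the components depend on at most $1+\kappa$ observations on average. For densities on the $d$-dimensional torus which have a known positive lower bound and lie in a known Hölder ball of order $s>2$, we determine the minimax $L_1$ and $L_2$ errors, up to constant factors, for all $n$ and $\kappa$. The order is $n^{-2/(4+d)}$ for $\kappa\le n^{-2/(4+d)}$, it is the unrestricted order $n^{-s/(2s+d)}$ for $\kappa\ge n^{d/(2s+d)}$, and in between it is
$$\{n^{2(s+d)}\kappa^{d(s-2)}\}^{-1/(4s+6d+d^2)}.$$
If the number of observations is bounded for every component, a bound of order $\log n$ is necessary and sufficient to improve the exponent $2/(4+d)$. For these densities, the results determine how many data points a randomized algorithm must read in order to simulate from an accurate estimate.

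*Key words and phrases:* Density estimation, delta sequences, positivity, saturation, U-statistics, query complexity.

**1. Introduction.** The delta sequence method of Walter and Blum (1979) and Susarla and Walter (1981) estimates a density $f$ by an average $n^{-1}\sum_i\delta(x;X_i)$. Susarla and Walter separate two types. Positive sequences are consistent under weak conditions but converge slowly. Signed sequences can have mean square error near $1/n$, but they give up positivity and may give up consistency for some continuous densities.

For nonnegative kernels the limiting mean square rate is $n^{-4/(4+d)}$, a fact which for $d=1$ goes back to Rosenblatt (1956). Several nonnegative estimators are known to do better; see Terrell and Scott (1980), Abramson (1982), Gajek (1986), and Jones, Linton and Nielsen (1995). In each of them the contribution of one observation is adjusted by means of the whole sample. This leaves open how much interaction between observations is needed to reconcile positivity with a fast rate.

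The question also has a computational meaning. To simulate from a positive kernel estimate, one reads a single observation and adds noise. How many observations must be read to simulate from a better estimate?

We answer both questions for periodic Hölder densities of order $s>2$ that are bounded away from zero. The exponent can be improved even if the mean number of additional observations tends to zero. With any fixed positive mean number, the best mean square error has the order
$$n^{-4(s+d)/(4s+6d+d^2)},$$
whose exponent tends to $-1$ as $s\to\infty$. The unrestricted minimax rate requires a mean number of order $n^{d/(2s+d)}$. The lower bounds assume no symmetry, localization or kernel form, and they allow the observations to be selected adaptively.

Section 2 defines the estimators and proves an inequality valid for all of them. Section 3 constructs positive estimators with small bias. Section 4 contains the minimax theorems. Section 5 treats consistency for arbitrary densities and asymptotic normality.

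Throughout, $X_1,\dots,X_n$ are i.i.d. with density $f$ on $\mathbb T^d=R^d/Z^d$. Fix $s>2$ and $0<a<1<A$, and let $s_0$ be the largest integer less than $s$. The class $\mathcal F$ consists of the densities $f\ge a$ whose partial derivatives of orders $0,\dots,s_0$ are bounded by $A$, those of order $s_0$ being Hölder continuous with exponent $s-s_0$ and constant $A$. Put
$$\alpha=\frac{s-2}{d+2},\qquad \gamma=\frac{s-2}{d}.$$
We fix two kernels supported in the unit ball: a bounded even probability density $K$, and a smooth function $L$ with integral one whose moments of orders $1,\dots,s_0$ vanish. For $0<h\le1$, $K_h$ is the periodization of $h^{-d}K(\cdot/h)$, and $L_h$ is defined likewise. We write $f_h=K_h*f$; note that $f_h\in\mathcal F$ if $f\in\mathcal F$. Positive constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on $d,s,a,A$ and the two kernels.

**2. Positive delta sequences in several observations.** For $S\subset\{1,\dots,n\}$ write $X_S=(X_i)_{i\in S}$.

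DEFINITION 2.1. A *positive estimator* is an estimator together with a representation
$$\hat f(x)=\sum_{S\ne\emptyset}\delta_S(x;X_S),\qquad \delta_S\ge0, \tag{2.1}$$
where the $\delta_S$ are measurable and may depend on $n$. Its *maximal order* is the largest $|S|$ for which $\delta_S\not\equiv0$. Its *excess* is
$$\sup_{f\in\mathcal F}\ \sum_S(|S|-1)\,E_f\int\delta_S(x;X_S)\,dx.$$
It is *proper* if the masses $\int\delta_S(x;X_S)\,dx$ do not depend on the data and sum to one.

A proper estimator is thus a mixture of probability densities. If its excess is $\kappa$, a randomly selected component involves $1+\kappa$ observations on average. All our upper bounds are attained by proper estimators. The lower bounds do not require properness.

EXAMPLE 2.1. Estimators based on ordinary positive delta sequences, including nonnegative kernel estimators, Fejér means and histograms, have maximal order one and excess zero.

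EXAMPLE 2.2. Apply any procedure that returns a probability density to subsamples of size $m$, and average the results. This gives a proper estimator of maximal order $m$. The subsamples may overlap, as in subagging (Bühlmann and Yu (2002)), or be disjoint, as in divide-and-conquer averaging (Banerjee, Durot and Sen (2019)).

EXAMPLE 2.3. Consider a randomized algorithm with access to the unprocessed list $X_1,\dots,X_n$. It reads at least one entry, decides from what it has seen which entry to read next and when to stop, and outputs a point $Y$. Suppose that, given the data, $Y$ has a density $\hat f$.

Fix the random seed. If a run reads exactly the entries in $S$, it is unchanged when the other entries are altered. Hence the part of $\hat f$ contributed by such runs depends only on $X_S$, and $\hat f$ has the form (2.1). Its excess is the largest expected number of entries read, less one. Conversely, one simulates from a proper estimator by drawing $S$ and reading $X_S$. Only readings are counted here, and arithmetic is free.

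The following lemma shows that a positive estimator must fluctuate if its components favor observations in a small set. It needs no second moments.

LEMMA 2.1. *Let $T=\sum_S\delta_S(X_S)$, where $\delta_S\ge0$ and $ET<\infty$. Let $B$ be a Borel set, $p=P(X_1\in B)$, and $N_S=\#\{i\in S:X_i\in B\}$. For every real $t$ and every positive $J\ge(np)^{1/2}$,*
$$\sum_SE[\delta_S\min(N_S,J)]\le 8J\,E|T-t|+2p\sum_S|S|\,E\delta_S. \tag{2.2}$$

PROOF. Let $N$ be the number of all observations in $B$, and let $\xi(j)$ be $j-np$ truncated to $[-3J,3J]$. The function $\xi$ is nondecreasing and has Lipschitz constant one.

Fix $S$ and replace $X_S$ by an independent copy. Let $N'$ and $N_S'$ be the resulting counts. They are independent of $X_S$, and $N=N'+N_S-N_S'$. Therefore
$$\xi(N)\ge\xi(N'+N_S)-N_S'.$$
By Chebyshev's inequality, $|N'-np|\le2J$ with probability at least $3/4$. On this event $\xi(N'+N_S)-\xi(N')\ge\min(N_S,J)$, and off it the difference is nonnegative. Since $N'$ has the law of $N$,
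$$E[\delta_S\{\xi(N)-E\xi(N)\}]\ge\tfrac34E[\delta_S\min(N_S,J)]-p|S|E\delta_S.$$
The left sides sum to $E[(T-t)\{\xi(N)-E\xi(N)\}]\le6JE|T-t|$, which gives (2.2). ∎

**3. Bounded corrections of higher order.** A positive kernel estimate has mean $f_h$. We shall multiply it by $1+W$, where $W$ is computed from other observations and has mean close to $(f-f_h)/f_h$. To preserve positivity, $W$ must be bounded for every sample. It need not be close to its mean.

We first treat the numerator and denominator separately. In this section, bounds on statistics hold for all samples and all $x$. Bounds on their means hold uniformly in $x$ and $f\in\mathcal F$.

LEMMA 3.1. *Let $D=h^{-2}(f-f_h)$. Then $|D|\lesssim1$. For each integer $k\ge1$ and each $u\ge1$ there is a statistic $\hat D_u(x)$ of $k$ observations such that*
$$|\hat D_u|\lesssim k^{2/d}u,\qquad |E\hat D_u-D|\lesssim k^{-\gamma}u^{-\alpha}.$$

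PROOF. Since $K$ is even, Taylor's formula gives
$$D(x)=-\int K(v)\int_0^1(1-t)\,v^{\mathsf T}\nabla^2f(x+thv)\,v\,dt\,dv.$$
This proves the first assertion. It also reduces the second to the same assertion for a second order partial derivative $\partial^2f(x)$ in place of $D(x)$.

Put $\ell_j=2^{-j}$. Let $J$ be the first index with $\ell_J\le k^{-1/d}u^{-1/(d+2)}$, and put $t_j=\ell_j/\ell_J$. Define
$$w_0=\partial^2L_1,\qquad w_j=\partial^2(L_{\ell_j}-L_{\ell_{j-1}}),\qquad b_j=w_j*f(x).$$
Then $|w_j|\lesssim\ell_j^{-d-2}$, and the moment conditions on $L$ give
$$|b_j|\lesssim\ell_j^{s-2},\qquad \Big|\partial^2f(x)-\sum_{j=0}^Jb_j\Big|\lesssim\ell_J^{s-2}.$$
Let $N_j$ count those of $X_1,\dots,X_k$ that lie within distance $2\ell_j$ of $x$, and set
$$U=\sum_{j=0}^J I\{N_j\le t_j^{d+1}\}\ \frac1k\sum_{i=1}^kw_j(x-X_i).$$
Only observations counted by $N_j$ contribute to the $j$th term. Hence
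$$|U|\lesssim\sum_{j=0}^J\frac{t_j^{d+1}}{k\ell_j^{d+2}}=\frac1{k\ell_J^{d+2}}\sum_{j=0}^Jt_j^{-1}\lesssim k^{2/d}u.$$

For the same reason, the mean of the $j$th term is exactly $b_jP(Z_j<t_j^{d+1})$, where $Z_j$ is the corresponding count among $k-1$ observations. The truncation therefore preserves the cancellation in $b_j$. The variable $Z_j$ is binomial with mean at most $Ck\ell_j^d\le Ct_j^d$, so
$$P(Z_j\ge t_j^{d+1})\le\exp(Ct_j^d-t_j^{d+1})\lesssim t_j^{1-s}.$$
The bias of $U$ is consequently at most a constant times
$$\ell_J^{s-2}+\sum_{j=0}^J\ell_j^{s-2}t_j^{1-s}\lesssim\ell_J^{s-2}\le k^{-\gamma}u^{-\alpha}.\qquad∎$$

For the denominator put $z=1-f(x)/A$, which lies in $[0,1-a/A]$. For an integer $M\ge0$ let
$$\Phi_M=A^{-1}\sum_{\nu=0}^Mz^\nu,\qquad\text{so that}\qquad|\Phi_M-1/f(x)|\lesssim e^{-cM}. \tag{3.1}$$

LEMMA 3.2. *Let $k\ge1$ and $M\ge0$ be integers. There is a random integer $\nu\in\{0,\dots,M\}$, independent of the data and with $E\nu\lesssim1$, and there are statistics $V_t(x)$, $t\ge1$, all depending only on $\nu$ and the first $C(k+\nu)$ observations, such that*
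$$|V_t|\lesssim t,\qquad |EV_t-\Phi_M|\lesssim(kt)^{-\gamma}.$$

PROOF. Put $q_0=1-a/(2A)$ and $\gamma'=(s-1)/d$. We begin with estimates of $z$. Given $N$ observations and $j\ge0$, let $g$ be the kernel estimate of $f(x)$ with kernel $L$ and bandwidth $\ell=(N2^j)^{-\gamma'/s}$. Let $U_j$ be $1-g/A$ truncated to $[-q_02^j,q_02^j]$. We claim that
$$|EU_j-z|\lesssim(N2^j)^{-\gamma'}. \tag{3.2}$$
The bias of $g$ is of this order. If that bias exceeds $a/4$ in absolute value, then $N2^j$ is bounded and (3.2) is trivial. Otherwise truncation requires $|g-Eg|\ge2^ja/4$. By Bernstein's inequality this event has probability at most
$$2\exp(-c2^jN\ell^d)=2\exp\{-c(N2^j)^{1/s}\}.$$
Truncation changes the value by at most $C\ell^{-d}\le CN2^j$, and (3.2) follows.

Now take consecutive disjoint groups of observations, of sizes $N_l=N_0+\lceil k/l^2\rceil$ for $l\ge1$. The constant $N_0$ is chosen below. Let $U_{l,j}$ be the statistic $U_j$ for group $l$, and put $\Delta_{l,0}=U_{l,0}$ and $\Delta_{l,j}=U_{l,j}-U_{l,j-1}$ for $j\ge1$. Then $\sum_jE\Delta_{l,j}=z$. Moreover $|\Delta_{l,j}|\le\beta_{l,j}$ and $|E\Delta_{l,j}|\le\eta_{l,j}$, where
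$$\beta_{l,0}=\eta_{l,0}=q_0,\qquad \beta_{l,j}=2^{j+1},\quad\eta_{l,j}=C(N_l2^j)^{-\gamma'}\quad(j\ge1).$$
Let $\tau=1/(1+\gamma)$, so that $1-\tau=\gamma\tau$. Since $\gamma'>\gamma$,
$$H_l:=\sum_{j\ge1}\beta_{l,j}^{1-\tau}\eta_{l,j}^\tau\lesssim N_l^{-\gamma\tau}\le l^2k^{-\gamma\tau}.$$
Fix $q_0<q_1<q<1$, and choose $N_0$ so large that $q_0+H_l\le q_1$ for all $l$.

For a word $I=(j_1,\dots,j_v)$ of nonnegative integers put $\Delta_I=\prod_{l\le v}\Delta_{l,j_l}$, and define $\beta_I$ and $\eta_I$ by the corresponding products. Empty products equal one. By independence, the means $E\Delta_I$ of the words of length $v$ sum absolutely to $z^v$. If $\sum'$ denotes the sum over the words of length $v$ having a nonzero letter, then
$$\sum\nolimits'\beta_I^{1-\tau}\eta_I^\tau=\prod_{l\le v}(q_0+H_l)-q_0^v\le q_1^{v-1}\sum_{l\le v}H_l\lesssim q^vk^{-\gamma\tau}. \tag{3.3}$$

Define $Q$ by $Q^\tau=tk^{\gamma\tau}$. Retain a word if it has no nonzero letter or if $\beta_I\le Q\eta_I$, and discard it otherwise. For words of length $v$, (3.3) gives
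$$\sum_{\text{retained}}\beta_I\lesssim q_0^v+Q^\tau q^vk^{-\gamma\tau}\lesssim q^vt,\qquad
\sum_{\text{discarded}}\eta_I\lesssim Q^{\tau-1}q^vk^{-\gamma\tau}=q^v(kt)^{-\gamma}.$$
Let $P(\nu=v)=\pi_v$ be proportional to $q^v$ on $\{0,\dots,M\}$, so that $\pi_v\ge(1-q)q^v$. Let $V_t$ be $(A\pi_\nu)^{-1}$ times the sum of $\Delta_I$ over the retained words of length $\nu$. The first inequality above bounds $|V_t|$. The second, summed over $v$, bounds the bias. The number of observations used is $\sum_{l\le\nu}N_l\le2k+(N_0+1)\nu$. ∎

LEMMA 3.3. *With $k,M,\nu$ as above and $u\ge1$, there is a statistic $W(x)$, depending on $\nu$ and at most $C(k+\nu)$ observations, such that*
$$|W|\lesssim h^2k^{2/d}u,\qquad\Big|EW-\frac{f-f_h}{f_h}\Big|\lesssim h^2(k^{-\gamma}u^{-\alpha}+e^{-cM}).$$

PROOF. Adding independent noise with density $K_h$ to the observations gives a sample from $f_h\in\mathcal F$. Apply Lemma 3.2 to this sample with $t=2^i$, and integrate out the noise. We obtain statistics $V^{(i)}$, $i\ge0$, with
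$$|V^{(i)}|\lesssim2^i,\qquad|EV^{(i)}-\Phi|\lesssim(k2^i)^{-\gamma},$$
where $\Phi$ is the quantity (3.1) formed from $f_h$. Put $V^{(-1)}=0$.

Form the statistics $\hat D_v$ of Lemma 3.1 from $k$ further observations, and put $\hat D_v=0$ for $v<1$. Then $|E\hat D_v-D|\lesssim v^{-\alpha}$ for all $v>0$. Define the finite sum
$$W=h^2\sum_{i\ge0}(V^{(i)}-V^{(i-1)})\hat D_{u_i},\qquad u_i=u2^{-i(d+1)/d}.$$
Since $\sum_i2^iu_i\lesssim u$, the bound on $|W|$ holds. By independence,
$$h^{-2}EW-\Phi D=\sum_{i\ge0}E(V^{(i)}-V^{(i-1)})\,(E\hat D_{u_i}-D).$$
The term $i=0$ is $O(k^{-\gamma}u^{-\alpha})$ by Lemma 3.1. Each later term is $O((k2^i)^{-\gamma}u_i^{-\alpha})$. These terms sum to $O(k^{-\gamma}u^{-\alpha})$ because $\alpha(d+1)/d<\gamma$. An application of (3.1) completes the proof. ∎

Let $\tilde f(x)=n^{-1}\sum_iK_h(x-X_i)$ denote the ordinary kernel estimator.

PROPOSITION 3.1. *There are constants $C_1,C_2\ge1$ with the following property. Let $k\ge1$ and $M\ge0$ be integers, and suppose that*
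$$C_1h^2k^{2/d}\le\omega\le1,\qquad C_2(k+M)\le n. \tag{3.4}$$
*Then there is a proper estimator $\hat f$, with excess at most $C_2\omega k$ and maximal order at most $C_2(k+M)$, such that*
$$|E\hat f-f|\lesssim h^2\Big(\frac{h^2}{\omega k}\Big)^\alpha+h^2e^{-cM},\qquad \operatorname{Var}\hat f\lesssim\frac1{nh^d}, \tag{3.5}$$
$$|\hat f-\tilde f|\le\omega\tilde f,\qquad\operatorname{Var}(\hat f-\tilde f)\lesssim\frac{\omega^2}{nh^d}. \tag{3.6}$$

PROOF. Take $u=\omega/(C_1h^2k^{2/d})\ge1$ in Lemma 3.3, with $C_1$ so large that $Z=W/\omega$ satisfies $|Z|\le1/2$. Let $g_1$ and $g_2$ be kernel estimates with kernel $K_h$, based on two further disjoint groups of $k$ observations. Put
$$\xi_i=\int g_iZ,\qquad\delta=\tfrac12\{g_1(1+Z-\xi_2)+g_2(1+Z-\xi_1)\}.$$
Since $|\xi_i|\le1/2$, we have $0\le\delta\le g_1+g_2$. The terms $\xi_i$ cancel on integration, so $\int\delta=1$ for every sample.

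Given $\nu=v$, the density $\delta$ is a function of $k_v\lesssim k+v$ observations. Let $\bar\delta_v$ be its average over all ordered $k_v$-tuples of distinct observations, and set
$$\hat f=(1-\omega)\tilde f+\omega\sum_{v=0}^M\pi_v\bar\delta_v.$$
This estimator is proper, and its excess and maximal order are as stated. Since $0\le\bar\delta_v\le2\tilde f$, the first part of (3.6) holds.

The functions $g_1,g_2,W$ are independent, and therefore
$$E\hat f=f_h+f_hEW-f_h\int f_hEW.$$
By Lemma 3.3, $f_hEW$ differs from $f-f_h$ by $O(h^2(k^{-\gamma}u^{-\alpha}+e^{-cM}))$. Also $\int(f-f_h)=0$ and $k^{-\gamma}u^{-\alpha}\asymp(h^2/\omega k)^\alpha$. This proves the bound on the bias.

By (3.4), $kh^d\le1$, so $E(g_1+g_2)^2\lesssim(kh^d)^{-1}$. A U-statistic of order $k_v$ has variance at most $k_v/n$ times the second moment of its kernel (Hoeffding (1948)). By convexity of the variance,
$$\operatorname{Var}\sum_v\pi_v\bar\delta_v\lesssim\sum_v\pi_v\frac{k_v}{n}\,\frac1{kh^d}\lesssim\frac1{nh^d}.$$
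As $\operatorname{Var}\tilde f\lesssim(nh^d)^{-1}$, both variance bounds follow. ∎

REMARK 3.1. Several ingredients have precedents. Multiplicative bias correction is used by Terrell and Scott (1980) and by Jones, Linton and Nielsen (1995). Bounded or nonnegative statistics with a prescribed mean are studied by Keane and O'Brien (1994) and Jacob and Thiery (2015). Random selection of one term of a series is a standard device; see Rhee and Glynn (2015). The truncation of products of increments follows the principle of Smolyak (1963), which also appears in Robins, Li, Tchetgen and van der Vaart (2008). In our setting the truncation controls a supremum norm, as positivity requires.

**4. Minimax rates.** Consider the two risks
$$R_1(\hat f)=\sup_{f\in\mathcal F}E_f\|\hat f-f\|_1,\qquad R_2(\hat f)=\sup_{f\in\mathcal F}\sup_x\{E_f(\hat f(x)-f(x))^2\}^{1/2}.$$
The maximal root mean integrated square error lies between them. We bound $R_1$ from below and $R_2$ from above, so the results apply to all three. Put $\kappa_-=n^{-2/(4+d)}$, $\kappa_+=n^{d/(2s+d)}$, and
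$$\rho(n,\kappa)=\begin{cases}n^{-2/(4+d)},&0\le\kappa\le\kappa_-,\\[2pt] \{n^{2(s+d)}\kappa^{d(s-2)}\}^{-1/(4s+6d+d^2)},&\kappa_-\le\kappa\le\kappa_+,\\[2pt] n^{-s/(2s+d)},&\kappa\ge\kappa_+.\end{cases}$$
This function is continuous and nonincreasing in $\kappa$.

THEOREM 4.1. *Let $n\ge1$ and $\kappa\ge0$. Every positive estimator with excess at most $\kappa$ satisfies*
$$R_1(\hat f)\ge c\,\rho(n,\kappa).$$
*Some proper estimator with excess at most $\kappa$ satisfies*
$$R_2(\hat f)\le C\rho(n,\kappa).$$

THEOREM 4.2. *Let $1\le m\le n$. Every positive estimator of maximal order at most $m$ satisfies*
$$R_1(\hat f)\ge c\{\rho(n,m)+e^{-Cm}n^{-2/(4+d)}\}.$$
*Some proper estimator of maximal order at most $m$ satisfies*
$$R_2(\hat f)\le C\{\rho(n,m)+e^{-cm}n^{-2/(4+d)}\}.$$

The following consequences are immediate.

COROLLARY 4.1. *For positive estimators, and for any of the three risks over $\mathcal F$:*

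(i) *The rate $n^{-s/(2s+d)}$ is attainable with excess at most $\kappa_n$ if and only if $\liminf\kappa_nn^{-d/(2s+d)}>0$. The same criterion applies to a bound on the maximal order.*

(ii) *A rate $n^{-2/(4+d)-\epsilon}$, for some $\epsilon>0$, is attainable with maximal order at most $m_n$ if and only if $\liminf m_n/\log n>0$.*

(iii) *For $C\log n\le m\le n$, the minimax risk under maximal order at most $m$ has the exact order $\rho(n,m)$.*

REMARK 4.1. At $\kappa=0$, Theorem 4.1 is the familiar limitation of positive kernels, for arbitrary positive delta sequences. It is a statistical form of the saturation of positive linear operators (Korovkin (1960)). For $\kappa\ge\kappa_+$ the lower bound is the classical one. We know of no earlier determination of the risk between these extremes, or of the thresholds in Corollary 4.1. Chakraborty, Luo and Barber (2026) study minimax estimation under a different restriction, which limits the effect of changing one observation.

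REMARK 4.2. By Example 2.3, the smallest worst case expected total variation distance between $f\in\mathcal F$ and the conditional law of a simulated point has the order $\rho(n,\kappa)$ when at most $1+\kappa$ entries are read on average. Adaptive reading improves this by at most a constant factor.

For the proofs, when $\kappa_-\le\kappa\le\kappa_+$ we write $\rho=\rho(n,\kappa)$ and define $h$ and $r$ by
$$h^{4+4\alpha+d}=\kappa^{2\alpha}/n,\qquad r^{d+2}=h^2/\kappa.$$
Direct substitution gives
$$h\le r\le1,\qquad\rho=(nh^d)^{-1/2}=h^2r^{s-2}=\kappa r^{s+d},\qquad \kappa h^d=(h/r)^{d+2}. \tag{4.1}$$

PROOF OF THE UPPER BOUNDS. The ordinary kernel estimator with bandwidth $n^{-1/(4+d)}$ has $R_2\lesssim n^{-2/(4+d)}$. This settles the cases $\kappa\le\kappa_-$, bounded $n$, and bounded $m$. In Theorem 4.1 the case $\kappa>\kappa_+$ follows from the case $\kappa=\kappa_+$.

Let $\kappa_-\le\kappa\le\kappa_+$. Apply Proposition 3.1 with bandwidth $c_1h$ and
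$$k=\lceil\kappa/C_2\rceil,\qquad\omega=\kappa/(C_2k),\qquad M=\lceil C\log n\rceil.$$
For small $c_1$ the first condition in (3.4) holds. This follows from $h^2\le\kappa$ if $k=1$, and from $\kappa h^d\le1$ if $k>1$. The second condition holds for large $n$. If the constant in $M$ is large, (3.5) and (4.1) give $R_2\lesssim\rho$.

For Theorem 4.2 let $m\ge2C_2$. Take $\omega=1$, $M=\lfloor m/(2C_2)\rfloor$ and $k=\min(M,\lfloor\kappa_+\rfloor)$. Let $h$ correspond to $\kappa=k$ in (4.1). Let $h_*$ solve $h_*^2e^{-cM}=(nh_*^d)^{-1/2}$, with $c$ as in (3.5). With bandwidth $\min(c_1h,h_*)$, Proposition 3.1 gives
$$R_2\lesssim\rho(n,k)+(nh_*^d)^{-1/2}=\rho(n,k)+e^{-cMd/(4+d)}n^{-2/(4+d)}.$$
Since $\rho(n,k)\asymp\rho(n,m)$ and $M\asymp m$, the result follows. ∎

PROOF OF THE LOWER BOUND IN THEOREM 4.1. We use the classical fact that every estimator satisfies
$$R_1\gtrsim n^{-s/(2s+d)}. \tag{4.2}$$
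It follows from Assouad's lemma, applied to perturbations of the uniform density by disjoint bumps of mean zero, width $\ell\asymp n^{-1/(2s+d)}$ and height $c\ell^s$. See Bretagnolle and Huber (1979) and Tsybakov (2009, Chapter 2).

By (4.2) and monotonicity we may assume $\kappa_-\le\kappa\le\kappa_+$. If $h/r$ exceeds a fixed positive constant, then (4.1) gives $\rho\lesssim n^{-s/(2s+d)}$, and (4.2) again suffices. We therefore suppose that $R_1(\hat f)\le\epsilon\rho$, with $\epsilon\le1$, and derive a contradiction when $\epsilon$ and $h/r$ are both small. No constant below depends on $\epsilon$.

*Step 1. A family of densities.* Divide the torus into cubes of side $\bar r=1/\lceil1/r\rceil\asymp r$. Let $\chi$ be smooth and supported in $(0,1)^d$, with $0\le\chi\le1$ and $\chi=1$ on $[1/4,3/4]^d$. To the cube with corner $y_0$ attach the $d+2$ functions
$$u_j(y)=c_0\bar r^{\,s}(p\chi)\Big(\frac{y-y_0}{\bar r}\Big),\qquad p(v)\in\{1,v_1,\dots,v_d,|v|^2\}.$$
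The index $j$ specifies both the cube and the polynomial. Consider
$$f=1+\lambda\sum_j\theta_j\Big(u_j-\int u_j\Big),\qquad\tfrac12\le\lambda\le1,\quad|\theta_j|\le1.$$
For small $c_0$ these densities lie in $\mathcal F$ and take values in $[1/2,2]$. Let $\mu$ be the uniform distribution of $(\lambda,\theta)$.

Put $e_f(x)=\sum_S(|S|-1)E_f\delta_S(x;X_S)$. The points whose rescaled position in their cube lies in $[3/8,5/8]^d$ form a set of measure $4^{-d}$. By Fubini's theorem and Markov's inequality, one such point $x$ satisfies
$$\int E_f|\hat f(x)-f(x)|\,d\mu\lesssim\epsilon\rho,\qquad\int e_f(x)\,d\mu\lesssim\kappa. \tag{4.3}$$
Fix this $x$, and omit it from $\delta_S$ and $e_f$. Let $\chi_x$ be the rescaled copy of $\chi$ in the cube containing $x$. From now on $j$ ranges over the $d+2$ indices of that cube.

Let $\psi$ be a fixed smooth probability density with respect to $\mu$. We take it to depend only on $\lambda$ and these $d+2$ coordinates $\theta_j$, and to vanish near the boundary of their range. Write $\langle G\rangle=\int G\psi\,d\mu$. For a polynomial $G$ in $(\lambda,\theta)$, integration by parts gives
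$$|\langle G\rangle|+|\langle\lambda\,\partial_\lambda G\rangle|+|\langle\lambda^{-1}\partial_{\theta_j}G\rangle|\lesssim\int|G|\,d\mu. \tag{4.4}$$

*Step 2. The components must use observations near $x$.* Define the positive linear functional
$$\Gamma_f(u)=\sum_SE_f\Big[\delta_S\sum_{i\in S}\frac{u(X_i)}{f(X_i)}\Big].$$
It is the derivative in the direction $u$ of
$$P(f)=\sum_S\int\delta_S(y_S)\prod_{i\in S}f(y_i)\,dy_S,$$
and $P(f)=E_f\hat f(x)$ for densities $f$. All the $\delta_S$ are integrable, by (4.3) and $f\ge1/2$. Thus the bias $G=P(f)-f(x)$ is a polynomial in the parameters, and $\int|G|\,d\mu\lesssim\rho$.

We have $\Gamma_f(f)=P(f)+e_f$ and $\lambda\partial_\lambda G=\Gamma_f(f-1)-(f(x)-1)$. Subtraction gives the identity
$$\Gamma_f(1)-1=e_f+G-\lambda\,\partial_\lambda G. \tag{4.5}$$
Put $\Lambda(u)=\langle\Gamma_f(u)\rangle-u(x)$. By (4.3)–(4.5), $|\Lambda(1)|\lesssim\kappa+\rho\lesssim\kappa$. Also $\Lambda(u_j-\int u_j)=\langle\lambda^{-1}\partial_{\theta_j}G\rangle$. Hence
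$$|\Lambda(u_j)|\lesssim\rho+\kappa r^{s+d}\lesssim\rho.$$
The functions $\chi_x$ and $|\cdot-x|^2\chi_x$ are linear combinations of the $u_j$, with coefficients $O(r^{-s})$ and $O(r^{2-s})$ respectively. By (4.1),
$$|\langle\Gamma_f(\chi_x)\rangle-1|\lesssim(h/r)^2,\qquad\langle\Gamma_f(|\cdot-x|^2\chi_x)\rangle\lesssim h^2.$$

Let $B$ be the ball with center $x$ and radius $C_3h$. Fix $C_3$ large, and then take $h/r$ small. Positivity and the last display give $\langle\Gamma_f(I_B)\rangle\ge1/2$, and we also have $\chi_x=1$ on $B$. Since $f\ge1/2$, it follows, with $N_S$ as in Lemma 2.1, that
$$\Big\langle\sum_SE_f[\delta_SN_S]\Big\rangle\ge\tfrac14. \tag{4.6}$$

*Step 3. Moderate counts contribute little.* Put $J=(2n|B|)^{1/2}$, where $|B|$ is the volume of $B$. Then $J\asymp1/\rho$, and $J\ge1$ if $C_3$ was chosen large. Apply Lemma 2.1 with $t=f(x)$ and integrate against $\mu$. Since $\sum_S|S|E_f\delta_S=P(f)+e_f$, (4.3) and (4.1) yield
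$$\int\sum_SE_f[\delta_S\min(N_S,J)]\,d\mu\lesssim\epsilon+h^d(1+\kappa)\lesssim\epsilon+h/r. \tag{4.7}$$

*Step 4. Large counts contribute little.* Define $P^*$ and $\Gamma_f^*$ as above, with $\delta_SI\{N_S>J\}$ in place of $\delta_S$. By (4.7), $\int P^*d\mu\lesssim1/J\lesssim\rho$. Apply (4.4) to $P^*$, for the index $j$ belonging to the polynomial $p=1$. This gives
$$\langle\Gamma_f^*(\chi_x)\rangle\lesssim\rho r^{-s}+r^d\langle\Gamma_f^*(1)\rangle.$$
If $N_S>J\ge1$, then $|S|\le2(|S|-1)$. Therefore $\Gamma^*_f(1)\le4e_f$, and the right side above is $O(\rho r^{-s}+\kappa r^d)=O((h/r)^2)$. Since $f\le2$ and $\chi_x=1$ on $B$,
$$\Big\langle\sum_SE_f[\delta_SN_SI\{N_S>J\}]\Big\rangle\lesssim(h/r)^2. \tag{4.8}$$

As $\psi$ is bounded, (4.6)–(4.8) give $1/4\le C(\epsilon+h/r)$. This is the required contradiction. ∎

PROOF OF THE LOWER BOUND IN THEOREM 4.2. We may assume $R_1\le1$. Then $E_f\int\hat f\le2$, so the excess is at most $2m$. Theorem 4.1 gives $R_1\gtrsim\rho(n,2m)\asymp\rho(n,m)$. It remains to rule out
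$$R_1\le b:=e^{-C_*m}n^{-2/(4+d)}$$
for a large constant $C_*$. The other constants below do not depend on $C_*$.

Consider
$$f_\theta(y)=1+\sum_{i=1}^d(\theta_i\cos2\pi y_i+\theta_{d+i}\sin2\pi y_i).$$
For $\theta$ in a small fixed cube $\Theta$ about the origin, $f_\theta\in\mathcal F$ and $1/2\le f_\theta\le2$. Choose $x$ so that the average of $E_{f_\theta}|\hat f(x)-f_\theta(x)|$ over $\Theta$ is at most $b$.

With $P$ as in Step 2, the function $G(\theta)=P(f_\theta)-f_\theta(x)$ is a polynomial of degree at most $m$ on $R^{2d}$. Expand it in products of the Legendre polynomials of $\Theta$, normalized to have maximum one there. Each coefficient is at most $(2m+1)^{2d}b$ in absolute value. On $[-1,1]^{2d}$ each product and its gradient are bounded by $C^m$. Hence
$$|G|+|\nabla G|\le C^mb\quad\text{on }[-1,1]^{2d}. \tag{4.9}$$

The function $w(y)=1-d^{-1}\sum_i\cos2\pi(y_i-x_i)$ satisfies
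$$w(x)=0,\qquad c\operatorname{dist}(x,y)^2\le w(y)\le2.$$
For $0\le t\le1$, the function $(1-t)w+t$ equals $f_\theta$ for some $\theta\in[-1,1]^{2d}$, and its value at $x$ is $t$. Apply (4.9) to the value and the derivative at $t=0$. For large $C_*$ we obtain
$$P(w)\le C^mb,\qquad\sum_S\int\delta_S(y_S)\sum_{i\in S}\prod_{l\in S\setminus\{i\}}w(y_l)\,dy_S\ge\tfrac12,$$
where the second inequality uses $1-w\le1$.

Let $B$ be the ball with center $x$ and radius $\ell$, where $\ell^2=C_4^mb$. The terms with $y_i\notin B$ contribute at most $CmP(w)/\ell^2$ to the last sum. This is at most $1/4$ if $C_4$ is large. Since $w\le2$, $f_\theta\ge1/2$ and $N_S\le m$, it follows that
$$\sum_SE_{f_\theta}[\delta_SI\{N_S\ge1\}]\ge4^{-m-1}/m\qquad(\theta\in\Theta).$$
Choose $\theta\in\Theta$ with $E_{f_\theta}|\hat f(x)-f_\theta(x)|\le b$, and apply Lemma 2.1 with $J=1+(2n|B|)^{1/2}$. We find
$$4^{-m-1}/m\lesssim b+(n\ell^d)^{1/2}b+m\ell^d\le C^me^{-C_*m/2}.$$
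For large $C_*$ this fails for every $m\ge1$. ∎

REMARK 4.3. The quadratic test functions in Step 2 are Korovkin's, and integration by parts against a smooth prior is familiar from the van Trees inequality (Gill and Levit (1995)). Identity (4.5) is what makes them effective for nonlinear estimators. It says that, on the test functions, the averaged derivative of the mean acts approximately as a unit mass at $x$ plus a multiple of Lebesgue measure, and that this multiple is governed by the excess.

**5. Consistency for arbitrary densities and asymptotic normality.** Susarla and Walter preferred positive sequences because of their behavior when smoothness fails. The estimators of Section 3 retain that behavior when $\omega\to0$.

THEOREM 5.1. *For large $n$, let $\hat f$ be the estimator of Proposition 3.1 with $k=1$ and $M=\lceil C\log n\rceil$, $C$ sufficiently large. Suppose that $\omega\to0$, $C_1h^2\le\omega$ and $nh^d\to\infty$.*

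(i) *For every density $f$ on $\mathbb T^d$, $E(\hat f(x)-f(x))^2\to0$ at each Lebesgue point $x$ of $f$. In particular, $\hat f$ is asymptotically unbiased at every point for every continuous density.*

(ii) *If $f\in\mathcal F$ and $nh^{d+4}(h^2/\omega)^{2\alpha}\to0$, then for every $x$,*
$$(nh^d)^{1/2}\{\hat f(x)-f(x)\}\to N\Big(0,\ f(x)\int K^2\Big)\quad\text{in law.}$$

PROOF. At a Lebesgue point, $E\tilde f(x)\to f(x)$ and $\operatorname{Var}\tilde f(x)\lesssim E\tilde f(x)/(nh^d)\to0$. The inequality $|\hat f-\tilde f|\le\omega\tilde f$ holds for every sample, whatever the density. This proves (i).

For (ii), the variable $(nh^d)^{1/2}\{\tilde f(x)-E\tilde f(x)\}$ is a sum of independent centered terms bounded by $C(nh^d)^{-1/2}$, and its variance tends to $f(x)\int K^2$. By Lindeberg's theorem it has the stated limit. By (3.6), replacing $\tilde f$ by $\hat f$ changes it by $O(\omega)$ in $L_2$. By (3.5), the normalized bias of $\hat f$ tends to zero. ∎

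REMARK 5.1. Take $\omega=1/\log n$, with $h$ given by (4.1) for $\kappa=\omega$. The resulting estimator is a mixture of probability densities, and the mean number of observations per component tends to one. It satisfies part (i) for all densities. Its mean square error on $\mathcal F$ is at most $n^{-4(s+d)/(4s+6d+d^2)}$ times a power of $\log n$. Thus, for sufficiently smooth positive densities, it comes as close to the order $1/n$ as the signed methods of Susarla and Walter (1981, Theorem 4.3).

A CONCLUDING REMARK. The constructions use the values of $s$, $a$ and $A$, and the assumption $f\ge a$ is essential to our proof of Lemma 3.2. The lower bounds hold for every class containing $\mathcal F$, but we do not claim that they are sharp when the density may vanish. The two exponential constants in Theorem 4.2 are not matched. For maximal order below $C\log n$, that theorem therefore determines the risk only up to a factor $e^{O(m)}$. Theorem 4.1 has no such gap.
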